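# A Topological A Priori Estimate for the Euler Approximation in Nonconvex Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the cost landscape of a nonlinear optimal control problem with that of its Euler approximation with step $h$. The dynamics are bounded and Lipschitz in time and state, the cost is a Lipschitz functional of the trajectory, and the control set is compact and convex. No coercivity, uniqueness, or regularity of optimal controls is assumed. We prove that a discrete local minimizer in a well deeper than a fixed multiple of $h$ certifies a strong local minimizer of the relaxed continuous problem, and we prove a converse. More generally, the persistence barcodes of the two costs in degree $k$ differ by $O(\min\{(k+1)h,\sqrt h\})$. For this class of problems, and for the degrees $0,\dots,k$ taken together, this order is sharp. When the data are continuously differentiable and the cost is of terminal or integral type, the finite endpoints of sufficiently long discrete bars approximate the costs of relaxed Pontryagin extremals.

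**Key words.** optimal control, Euler scheme, error estimate, spurious local minima, relaxation, persistent homology

## 1. Introduction

In this paper we estimate how accurately the Euler scheme reproduces the local minima of a nonlinear optimal control problem, the barriers between them, and the higher topology of its sublevel sets. For Lipschitz data and a compact convex control set, we show that the barriers created by the discretization have height $O(h)$. Every deeper discrete well corresponds to a strong local minimizer of the relaxed problem.

Most error estimates start from a solution of the continuous problem and find a discrete solution near it; see [6], [9], [10], [18]. Dontchev [8] asked the question that arises after a computation: does the discrete solution indicate a solution of the original problem? He proved that if the discrete solutions satisfy a uniform coercivity condition, then there is a local minimizer within $O(h)$ in $L^\infty$. A recent result of this kind for collocation is given in [22].

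These results concern one nondegenerate solution at a time. Coercivity typically fails for bang-bang, singular, and chattering controls. When it holds, it gives minimality only with respect to uniformly small changes of the control. In §4 we give a problem with $2^N$ coercive discrete minimizers, $N=1/h$, and a single strong local minimizer. Local minima produced by time discretization are discussed in [1], [2], [16].

Without second-order conditions, the available tools compare trajectories one at a time. Variational convergence relates local minimizers of the two problems under suitable uniformity or isolation assumptions [15], [19]. A relaxed trajectory can be approximated by a discrete one with error $O(\sqrt h)$ for Lipschitz differential inclusions [13], and with error $O(h)$ for systems with finitely many modes [20]. Such estimates control optimal values, including the optimal value over a tube of trajectories. They do not by themselves control the barriers met by a local optimization method. Rounding is discontinuous, and two discrete controls with almost the same trajectory may be far apart.

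The step we need is to round a continuous *family* of controls. We show that a $k$-dimensional family can be deformed into the discrete control space while its trajectories move by $O(\min\{(k+1)h,\sqrt h\})$. Both orders in this bound are attained.

The argument draws on several earlier ideas. The rounding of a single control uses an argument of Bárány and Grinberg [3]. Chattering approximations that depend continuously on a parameter go back to Gamkrelidze [12]. Finite-dimensional models of sublevel sets are classical for geodesics [17], and a loss proportional to the dimension of a family appears in Gromov's work on loop spaces [14]. The topology of spaces of controlled paths is studied in [5], and small barriers in wide neural networks in [11]. We measure the error by means of persistent homology [7]. We are not aware of an earlier estimate for the topology of the sublevel sets of a discretized nonconvex control problem.

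Section 2 contains the estimates and two corollaries. In §3 we derive the estimates from a deformation lemma. Section 4 proves sharpness and treats two further cases: constraints on the trajectory, and convex dependence on the control.

## 2. The error estimates

We consider the problem

$$
\text{minimize }\ \Phi(x)\quad\text{subject to}\quad \dot x(t)=f(t,x(t),u(t)),\ \ u(t)\in U\ \text{ a.e. in }[0,1],\quad x(0)=a. \tag{1}
$$

Here $x(t)\in\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $C=C([0,1];\mathbb R^n)$. The following assumption is in force throughout.

**(A)** The set $U\subset\mathbb R^m$ is nonempty, compact, and convex, $f$ is continuous, and for some $L,M\ge1$,

$$
|f|\le M,\qquad |f(t,x,u)-f(s,y,u)|\le L(|t-s|+|x-y|),\qquad |\Phi(x)-\Phi(y)|\le L\|x-y\|.
$$

An integral cost

$$
\int_0^1 g(t,x(t),u(t))\,dt, \tag{2}
$$

as in [8], is included by adding a state variable. Data that are only locally Lipschitz can be cut off, provided that the trajectories and Euler polygons stay in a bounded set.

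Let $\mathcal U$ be the set of measurable controls with the $L^1$ metric. Let $\mathcal R$ be the set of relaxed controls, that is, measurable families $\nu(t)$ of probability measures on $U$, with the weak* topology. We write $f(t,x,\nu(t))$ for the integral of $f(t,x,\cdot)$ with respect to $\nu(t)$, and $x[\nu]$ for the corresponding trajectory. The set $\mathcal R$ is convex, compact, and metrizable, and $\nu\mapsto x[\nu]\in C$ is continuous [21].

Put $J(\nu)=\Phi(x[\nu])$. A control $\nu^*\in\mathcal R$ is a *strong local minimizer* if $J(\nu)\ge J(\nu^*)$ for all $\nu\in\mathcal R$ with $\|x[\nu]-x[\nu^*]\|$ sufficiently small.

Let $h=1/N$ and $t_i=ih$. We identify $w\in U^N$ with the control equal to $w_i$ on the cell $[t_i,t_{i+1})$, so that $U^N\subset\mathcal U\subset\mathcal R$. The Euler polygon $x_N[w]$ is the piecewise linear interpolant of

$$
x_{i+1}=x_i+hf(t_i,x_i,w_i),\qquad x_0=a.
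$$

The discrete problem is to minimize $J_N(w)=\Phi(x_N[w])$ over $U^N$.

For $\delta>0$, the *well* $W_N(w,\delta)$ is the path component of $w$ in the set $\{J_N<J_N(w)+\delta\}$. Its *radius* is

$$
\rho_N(w,\delta)=\sup\{\|x_N[v]-x_N[w]\|:\ v\in W_N(w,\delta)\}.
$$

The *depth* of $w$ is the supremum of those $\delta$ for which $w$ minimizes $J_N$ over $W_N(w,\delta)$. It is zero if there is no such $\delta$. Thus the depth is the height one must climb from $w$ to reach a lower cost, and a control of positive depth is a local minimizer. For $\nu\in\mathcal R$ we define $W(\nu,\delta)\subset\mathcal R$, $\rho(\nu,\delta)$, and the depth in the same way, using $J$ and $x[\cdot]$.

**Theorem 1.** *Assume* (A) *and let $c=8(4n+13)L^2Me^L$. The following hold for every $N$.*

(i) *For every $w\in U^N$ there exist a strong local minimizer $\nu^*\in\mathcal R$ and a control $w'\in W_N(w,ch)$ such that $\|x_N[w']-x[\nu^*]\|\le ch$.*

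(ii) *Let $\delta\ge ch$. If $w\in U^N$ has depth greater than $\delta$, then there is a strong local minimizer $\nu^*\in\mathcal R$ of depth greater than $\delta-ch$ such that*

$$
|J(\nu^*)-J_N(w)|\le ch,\qquad \|x[\nu^*]-x_N[w]\|\le\min\{\rho_N(w,\delta),\rho(\nu^*,\delta)\}+ch. \tag{3}
$$

(iii) *Let $\delta\ge ch$. If $\nu^*\in\mathcal R$ has depth greater than $\delta$, then there is $w\in U^N$ of depth greater than $\delta-ch$ satisfying* (3).

Part (i) places no condition on $w$. From any discrete control one can get within $O(h)$ of a true locally optimal trajectory without raising the cost by more than $O(h)$.

**Corollary 1.** *Assume* (A)*, and suppose that the strong local minimizers generate only finitely many trajectories $x^1,\dots,x^q$. Then the set of Euler polygons of discrete controls of depth greater than $ch$ converges to $\{x^1,\dots,x^q\}$ in the Hausdorff distance as $N\to\infty$.*

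*Proof.* A relaxed trajectory close to $x^j$ with the same cost would also be locally optimal. Hence each $x^j$ is a strict local minimum of $\Phi$ on the compact set of relaxed trajectories. For every small $r>0$ there is therefore $\delta_r>0$ such that $\Phi(x)\ge\Phi(x^j)+\delta_r$ for all relaxed trajectories with $\|x-x^j\|=r$. Every $\nu^*$ generating $x^j$ then has depth at least $\delta_r$, and $\rho(\nu^*,\delta_r)\le r$. Apply (ii) with $\delta=ch$ and (iii) with $\delta=2ch$. ∎

Relaxed controls are needed in Theorem 1, since (1) may have no ordinary minimizer. If the sets $f(t,x,U)$ are convex, Filippov's lemma shows that $x[\nu^*]$ is generated by an ordinary control.

For the cost (2), it is enough that the sets $\{(f(t,x,u),\gamma):u\in U,\ \gamma\ge g(t,x,u)\}$ be convex. Filippov's lemma then gives an ordinary control with the same state and no larger running cost. The running costs agree a.e., because otherwise a small step from $\nu^*$ toward this control would decrease $J$.

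To describe the rest of the landscape we recall some facts from [7]. Let $F$ be a real function on a topological space, and let $H_k$ denote singular homology over a fixed field. The spaces $V_r=H_k(\{F<r\})$, with the maps $T^\varepsilon:V_r\to V_{r+\varepsilon}$ induced by inclusion, form a *persistence module*. The module is *q-tame* if these maps have finite rank for all $\varepsilon>0$.

A q-tame module has a *barcode* (or persistence diagram). This is a multiset of intervals, called bars, which record the levels at which homology classes appear and disappear. In degree zero, a bar runs from the bottom of a well to the level at which it merges with a well that is at least as low.

The *bottleneck distance* between two barcodes is the infimum of those $\delta$ for which there is a partial matching with the following properties: corresponding endpoints of matched bars differ by at most $\delta$, and unmatched bars have length at most $2\delta$.

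Two modules $V,V'$ are *$\delta$-interleaved* if there are linear maps $V_r\to V'_{r+\delta}$ and $V'_r\to V_{r+\delta}$ that commute with the maps $T^\varepsilon$ and whose two compositions equal $T^{2\delta}$. We use the isometry theorem [7, Ch. 5]: *the bottleneck distance between the barcodes of two q-tame modules equals the infimum of those $\delta$ for which the modules are $\delta$-interleaved.*

Put

$$
e_k=\min\{(k+1)h,\ \sqrt h\}.
$$

**Theorem 2.** *Assume* (A)*. In each degree $k\ge0$, the persistence modules of $J_N$ on $U^N$, of $J$ on $\mathcal U$, and of $J$ on $\mathcal R$ are q-tame, and the last two have the same barcode. The bottleneck distance $d_k$ between the barcodes of $J$ and $J_N$ in degree $k$ satisfies*

$$
d_k\le \bar c\,e_k\qquad\text{for all }k\text{ and }N, \tag{4}
$$

*where $\bar c$ depends only on $n$, $L$, and $M$.*

Thus the convergence is of first order in each fixed degree, and of order one half in all degrees simultaneously. The estimate also gives existence of extremals that need not be minimizers.

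**Corollary 2.** *In addition to* (A)*, let $\Phi(x)=\varphi(x(1))$ with $\varphi\in C^1$, and let $\nabla_xf$ exist and be continuous. Then each finite endpoint of a degree $k$ bar of $J_N$ longer than $2\bar c\,e_k$ lies within $\bar c\,e_k$ of the cost of a relaxed Pontryagin extremal.*

Here $\nu$ is an *extremal* if, for a.e. $t$, the measure $\nu(t)$ is concentrated on the global minimizers over $U$ of $p(t)^Tf(t,x(t),\cdot)$, where $x=x[\nu]$ and

$$
\dot p=-\nabla_xf(t,x,\nu(t))^Tp,\qquad p(1)=\nabla\varphi(x(1)).
$$

*Proof.* With $x$ and $p$ corresponding to $\nu$, put

$$
\Gamma(\nu,\mu)=\int_0^1p(t)^T\big[f(t,x(t),\mu(t))-f(t,x(t),\nu(t))\big]\,dt.
$$

This function is continuous on $\mathcal R\times\mathcal R$ and affine in $\mu$. A control $\nu$ is an extremal exactly when $\Gamma(\nu,\cdot)\ge0$, so the costs of extremals form a compact set $E$. For $\nu^s=\nu+s(\mu-\nu)$ and $0\le s<1$, the variational equation gives

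$$
\frac{d}{ds}J(\nu^s)=\frac{\Gamma(\nu^s,\mu)}{1-s}. \tag{5}
$$

Let $r\notin E$. Choose $\sigma>0$ so that the compact set $B=\{|J-r|\le2\sigma\}$ contains no extremal. Cover $B$ by finitely many open sets $\{\Gamma(\cdot,\mu_j)<0\}$. A partition of unity gives a continuous map $\mu:\mathcal R\to\mathcal R$ with $\Gamma(\nu,\mu(\nu))<0$ on $B$. By compactness and (5), there are $\gamma>0$ and $s_0\in(0,1)$ such that

$$
J\big(\nu+s(\mu(\nu)-\nu)\big)\le J(\nu)-\gamma s\qquad\text{for }\nu\in B,\ 0\le s\le s_0.
$$

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[r-\sigma,r+\sigma]$ and to $0$ outside $[r-2\sigma,r+2\sigma]$. The maps

$$
\nu\mapsto\nu+s\chi(J(\nu))(\mu(\nu)-\nu),\qquad 0\le s\le s_0,
$$

preserve every sublevel set. A finite iterate of the map with $s=s_0$ sends $\{J<r+\sigma\}$ into $\{J<r-\sigma\}$. Hence the inclusions between sublevel sets with levels in $[r-\sigma,r+\sigma]$ are homotopy equivalences, and no bar of $J$ begins or ends at $r$.

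All finite endpoints of bars of $J$ therefore belong to $E$. For every $\delta$ slightly larger than $\bar c\,e_k$, Theorem 2 matches the given discrete bar with a bar of $J$ to within $\delta$. Since $E$ is compact, the claim follows. ∎

The order in (4) is sharp in the following sense.

**Theorem 3.**

(i) *Consider the system $\dot x=u$, $\dot y=1-u^2$, $|u|\le1$, $x(0)=y(0)=0$. For each $k\ge0$ there is a cost $\Phi_k$ with Lipschitz constant $3$ such that $d_k\ge(k+1)h/4$ whenever $N\ge10k(k+1)$.*

(ii) *There is one problem satisfying* (A)*, with $C^\infty$ data and an integral cost* (2)*, such that for each $k\ge1$ we have $d_k\ge kh/2$ for all sufficiently large $N$.*

Given $k$ and $N$, apply (i) with the largest $j\le k$ for which $10j(j+1)\le N$. Either $j=k$ or $20(j+1)^2>N$. In both cases $d_j\ge e_k/18$. Hence the worst-case value of $\max_{j\le k}d_j$ has exact order $e_k$.

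## 3. Proofs of Theorems 1 and 2

Both proofs rest on the following lemma.

**Lemma 1.** *Let $X$ be $\mathcal U$ or $\mathcal R$, let $P$ be a finite simplicial complex of dimension at most $k$, and let $\alpha:P\to X$ be continuous. Then there is a homotopy $\alpha_s:P\to X$, $0\le s\le1$, with the following properties.*

(a) *$\alpha_0=\alpha$ and $\alpha_1(P)\subset U^N$.*

(b) *If $\alpha(z)\in U^N$, then $\alpha_s(z)\in U^N$ for all $s$.*

(c) *For all $s$ and $z$,*

$$
\|x[\alpha_s(z)]-x[\alpha(z)]\|\le e^L\min\{c_2(k+1)h,\ c_3\sqrt h\},
$$

*where $c_2=(4n+13)LM$ and $c_3$ depends only on $n,L,M$.*

*Proof of Lemma 1.* For $\nu\in\mathcal R$ and $y\in C$ with $y(0)=a$, define the defect

$$
D(\nu,y)=\sup_{0\le s\le t\le1}\Big|y(t)-y(s)-\int_s^tf(\tau,y(\tau),\nu(\tau))\,d\tau\Big|.
$$

Gronwall's inequality and the Lipschitz condition give

$$
\|x[\nu]-y\|\le e^LD(\nu,y),\qquad D(\nu,y')\le D(\nu,y)+(L+2)\|y-y'\|. \tag{6}
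$$

Suppose that $[0,1]$ is divided into $q$ intervals and that $\nu$ agrees with $\nu^j$ on the $j$th interval, except on a set of total measure at most $\sigma$. Splitting the integral gives

$$
D(\nu,y)\le\sum_{j=1}^qD(\nu^j,y)+2M\sigma. \tag{7}
$$

Since an Euler polygon is $M$-Lipschitz, we also have

$$
D(w,x_N[w])\le L(1+M)h,\qquad \|x[w]-x_N[w]\|\le e^LL(1+M)h. \tag{8}
$$

Let $A:\mathcal U\to U^N$ replace a control by its averages over the cells. This map is continuous, and it takes values in $U^N$ because $U$ is convex.

*Step 1: Rounding one control.* We claim that for each $\nu\in\mathcal R$ there is $w\in U^N$ with

$$
D(w,x[\nu])\le c_1h,\qquad c_1=4M(n+1)+2L(1+M). \tag{9}
$$

Let $y=x[\nu]$, $f_i=f(t_i,y(t_i),\cdot)$, and $v_i=h^{-1}\int_{t_i}^{t_{i+1}}f_i(\nu(t))\,dt$. By Carathéodory's theorem, $v_i=\sum_{l=0}^n\lambda_{il}f_i(u_{il})$ for some $u_{il}\in U$ and a probability vector $\lambda_i$.

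Following [3], we construct for $j=1,\dots,N$ probability vectors $\lambda_i^j$, $i<j$, such that

$$
\sum_{i<j}\sum_l\lambda^j_{il}f_i(u_{il})=\sum_{i<j}v_i. \tag{10}
$$

We require that all but at most $n$ of them be coordinate vectors, and that a vector which has become a coordinate vector never change again.

At stage $j$, keep the coordinate vectors obtained so far, and let $q$ be the number of remaining indices $i<j$. The choices for these indices that satisfy (10) form a polytope. It is nonempty, since we may append $\lambda_{j-1}$ to the vectors of the preceding stage. It is defined by nonnegativity and $q+n$ linear equations, so a vertex has at most $q+n$ positive entries. At a vertex, at most $n$ of the $q$ probability vectors have more than one positive entry. This completes the construction.

Put $w_i=u_{il}$ if $\lambda_i^N$ is the $l$th coordinate vector, and choose the remaining $w_i$ arbitrarily. For each $j$, this choice agrees with stage $j$ at all but at most $n$ indices $i<j$. Hence (10) gives

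$$
\Big|\sum_{i<j}\big(f_i(w_i)-v_i\big)\Big|\le2Mn.
$$

The defect $D(w,y)$ is the largest norm of an integral of $f(t,y,\nu)-f(t,y,w)$ over an interval. Freezing $(t,y(t))$ at the left end of each cell changes such an integral by at most $2L(1+M)h$. After freezing, its norm over any interval $[0,t]$ is at most $2M(n+1)h$. This proves (9).

*Step 2: Rounding a $k$-dimensional family.* Write $y_z=x[\alpha(z)]$. Subdivide $P$ so that $\|y_z-y_{z'}\|\le h$ whenever $z,z'$ lie in one simplex. Let $z_1,\dots,z_q$ be the vertices and $\theta_1,\dots,\theta_q$ the barycentric coordinate functions. By Step 1, choose $w^j\in U^N$ with $D(w^j,y_{z_j})\le c_1h$.

For $z\in P$, divide $[0,1]$ into consecutive intervals of lengths $\theta_1(z),\dots,\theta_q(z)$. Let $b(z)$ be the control equal to $w^j$ on the $j$th interval. The map $b:P\to\mathcal U$ is continuous, and so is $\beta=Ab:P\to U^N$.

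At most $k+1$ of the intervals have positive length. Therefore $\beta(z)$ differs from $b(z)$ on at most $k$ cells. By (6) and (7),

$$
D(\beta(z),y_z)+2Mh\le(k+1)(c_1+L+2+2M)h\le c_2(k+1)h. \tag{11}
$$

*Step 3: Rounding all controls at once.* We construct a continuous map $R:\mathcal R\to U^N$ such that

$$
D(R\nu,x[\nu])+2Mh\le c_3\sqrt h. \tag{12}
$$

Group the cells into at most $2/\sqrt h$ consecutive blocks, each of length at most $2\sqrt h$. Fix a block $I=[\tau,\tau+\ell]$ and consider the bounded set

$$
G=\{(\xi,v):\ |\xi-a|\le M,\ v\in\operatorname{co}f(\tau,\xi,U)\}\subset\mathbb R^{2n}.
$$

The barycentric coordinates of a fine triangulation of $\mathbb R^{2n}$ give a finite continuous partition of unity $\{\theta_j\}$ on $G$. Its supports have diameter at most $h$, and at most $2n+1$ of its members are nonzero at any point. Choose $(\xi_j,v_j)\in G$ in the support of $\theta_j$, and write $v_j=\sum_{l=0}^n\lambda_{jl}f(\tau,\xi_j,u_{jl})$ as a convex combination.

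Given $\nu$, put $y=x[\nu]$, $\xi=y(\tau)$, and $v=\ell^{-1}\int_If(\tau,\xi,\nu(t))\,dt$. The point $(\xi,v)\in G$ depends continuously on $\nu$. On $I$, let $b(\nu)$ take the values $u_{jl}$, in a fixed order, on consecutive intervals of lengths $\ell\,\theta_j(\xi,v)\lambda_{jl}$. Doing this on every block defines a continuous map $b:\mathcal R\to\mathcal U$. Set $R=Ab$.

By construction,

$$
\Big|\int_If(\tau,\xi,b(\nu)(t))\,dt-\ell v\Big|\le(L+1)h\ell.
$$

Averaging changes $b(\nu)$ on at most $(2n+1)(n+1)$ cells of $I$. Replacing $(\tau,\xi)$ by $(t,y(t))$ changes $f$ by at most $L(1+M)\ell$. Consequently,

$$
\Big|\int_I\big[f(t,y,\nu)-f(t,y,R\nu)\big]dt\Big|\le(L+1)h\ell+2M(2n+1)(n+1)h+2L(1+M)\ell^2.
$$

The right side is $O(h)$. Any interval consists of at most $2/\sqrt h$ complete blocks and two incomplete ones, and each incomplete block contributes at most $4M\sqrt h$. This proves (12).

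*Step 4: The homotopy.* Put $\vartheta_i(s)=\min\{1,\max\{0,(s-t_i)/h\}\}$. For $w\in U^N$ and $\nu\in X$, let $S(s,w,\nu)$ be the control whose value at a time $t$ in the $i$th cell is the image of $\nu(t)$ under the map

$$
u\mapsto(1-\vartheta_i(s))u+\vartheta_i(s)w_i.
$$

The map $S:[0,1]\times U^N\times X\to X$ is continuous. It equals $\nu$ at $s=0$ and $w$ at $s=1$, and it takes values in $U^N$ when $\nu\in U^N$.

Except on one cell, $S(s,w,\nu)$ agrees with $w$ before time $s$ and with $\nu$ after time $s$. Since $D(\nu,x[\nu])=0$, (6) and (7) give

$$
\|x[S(s,w,\nu)]-x[\nu]\|\le e^L\big(D(w,x[\nu])+2Mh\big). \tag{13}
$$

Take $\alpha_s(z)=S(s,\beta(z),\alpha(z))$ or $\alpha_s(z)=S(s,R\alpha(z),\alpha(z))$, according to which of the bounds (11) and (12) is smaller. ∎

*Proof of Theorem 1.* Put $\eta=ch/4=2Le^Lc_2h$. For $k\le1$, the homotopy of Lemma 1 moves trajectories by at most $\eta/L$. By (8), $\|x[w]-x_N[w]\|\le\eta/L$, and hence $|J-J_N|\le\eta$ on $U^N$. We use two facts.

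*(F1) Let $\alpha:[0,1]\to\mathcal R$ be a path starting at $w\in U^N$. Then there is a path in $U^N$ from $w$ to some $w'$, each of whose polygons is within $2\eta/L$ of some $x[\alpha(z)]$, and such that $\|x_N[w']-x[\alpha(1)]\|\le2\eta/L$.*

To see this, apply Lemma 1 to $\alpha$. Follow first $s\mapsto\alpha_s(0)$, which stays in $U^N$ by (b), and then $z\mapsto\alpha_1(z)$.

*(F2) Let $O$ be the set of $\nu\in\mathcal R$ whose trajectories belong to a given open subset of $C$, and let $K$ be a path component of $O$. Then $K$ is open, and it is closed in $O$. If $\nu^*\in K$ and $x[\nu^j]\to x[\nu^*]$, then $\nu^j\in K$ for all large $j$.*

The first assertion holds because $\mathcal R$ has a basis of convex neighborhoods. For the second, let $\bar\nu$ be any cluster point of $\nu^j$. It has the same trajectory as $\nu^*$, and so does every control on the segment joining them. Hence $\bar\nu\in K$. Since $K$ is open and $\mathcal R$ is compact, the assertion follows.

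Now let $w\in U^N$, $\delta\ge4\eta$, and $r=J_N(w)$. Then $J(w)\le r+\eta<r+\delta-2\eta$. Let $K$ be the path component of $w$ in $\{J<r+\delta-2\eta\}\subset\mathcal R$. By (F2), the set $K\cap\{J\le J(w)\}$ is compact, so $J$ attains its minimum over $K$ at some $\nu^*$. Again by (F2), $\nu^*$ is a strong local minimizer.

Applying (F1) to a path in $K$ from $w$ to $\nu^*$, we obtain

$$
w'\in W_N(w,\delta),\qquad\|x_N[w']-x[\nu^*]\|\le2\eta/L. \tag{14}
$$

Taking $\delta=ch$ proves (i).

If $w$ has depth greater than $\delta$, then $J_N(w')\ge r$, and therefore

$$
r-2\eta\le J(\nu^*)\le r+\eta.
$$

The upper bound shows that the depth of $\nu^*$ is at least $\delta-3\eta$. The lower bound shows that $K\subset W(\nu^*,\delta)$, so $\|x[w]-x[\nu^*]\|\le\rho(\nu^*,\delta)$. Together with (8) and (14), this gives (3) and proves (ii).

For (iii), put $r=J(\nu^*)$. Lemma 1, with $P$ a point, gives a path from $\nu^*$ to some $w^0\in U^N$ along which $J\le r+\eta$. Moreover, $\|x_N[w^0]-x[\nu^*]\|\le2\eta/L$, so $J_N(w^0)\le r+2\eta$.

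Let $K_N$ be the path component of $w^0$ in $\{J_N<r+\delta-\eta\}$. Then $K_N\subset W(\nu^*,\delta)$, so $J_N\ge r-\eta$ on $K_N$. As before, $J_N$ attains its minimum over $K_N$ at some $w$, and

$$
r-\eta\le J_N(w)\le r+2\eta.
$$

Thus $w$ has depth at least $\delta-3\eta$. Finally, $w\in W(\nu^*,\delta)$ and $w^0\in K_N\subset W_N(w,\delta)$, which gives (3). ∎

*Proof of Theorem 2.* Let $X$ be $\mathcal U$ or $\mathcal R$. Put $X^r=\{\nu\in X:J(\nu)<r\}$ and $Y^r=X^r\cap U^N$. Fix $k$, and let

$$
\varepsilon=Le^L\min\{c_2(k+2)h,\ c_3\sqrt h\}.
$$

Every class in $H_j(X^r,Y^r)$ is the image of a class under a map $\alpha:(P,Q)\to(X^r,Y^r)$, where $(P,Q)$ is a finite simplicial pair with $\dim P\le j$. For $j\le k+1$, Lemma 1 deforms $\alpha$, through maps of pairs into $(X^{r+\varepsilon},Y^{r+\varepsilon})$, to a map with image in $Y^{r+\varepsilon}$. Hence

$$
H_j(X^r,Y^r)\to H_j(X^{r+\varepsilon},Y^{r+\varepsilon})\quad\text{is zero for }j=k,\,k+1\text{ and all }r. \tag{15}
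$$

Let $\iota:H_k(Y^r)\to H_k(X^r)$ be induced by inclusion. By the exact sequence of the pair, (15) has two consequences. For each $\xi\in H_k(X^r)$, the class $T^\varepsilon\xi$ lies in the image of $\iota$. Also, $T^\varepsilon$ annihilates the kernel of $\iota$.

These properties give an interleaving (compare [4]). For $\xi\in H_k(X^r)$, choose $\zeta\in H_k(Y^{r+\varepsilon})$ with $\iota\zeta=T^\varepsilon\xi$, and put

$$
\pi\xi=T^\varepsilon\zeta\in H_k(Y^{r+2\varepsilon}).
$$

This class does not depend on the choice of $\zeta$. The map $\pi$ is linear, commutes with the maps $T$, and satisfies $\iota\pi=T^{2\varepsilon}$ and $\pi\iota=T^{2\varepsilon}$. Thus $T^{2\varepsilon}\iota$ and $\pi$ form a $2\varepsilon$-interleaving.

Since $|J-J_N|\le\eta$ on $U^N$, inclusions give an $\eta$-interleaving between the modules $H_k(Y^r)$ and $H_k(\{J_N<r\})$. The modules of $J$ and $J_N$ are therefore $(2\varepsilon+\eta)$-interleaved, and $2\varepsilon+\eta\le\bar c\,e_k$ for a constant $\bar c=\bar c(n,L,M)$.

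For $r<r'$, a finite polyhedron lies between $\{J_N<r\}$ and $\{J_N<r'\}$ in a sufficiently fine triangulation of the topological ball $U^N$. Hence the module of $J_N$ is q-tame. For large $N$, the map $H_k(X^r)\to H_k(X^{r'})$ factors through a map of finite rank in that module, so the module of $J$ is q-tame as well.

The isometry theorem now gives (4) for both choices of $X$. Letting $N\to\infty$ shows that the barcodes on $\mathcal U$ and $\mathcal R$ coincide. ∎

## 4. Examples and extensions

We first compare depth with coercivity. Consider the problem

$$
\text{minimize }\int_0^1g(u(t))\,dt,\qquad g(u)=(u^2-1)^2+u/2,\qquad\dot x=u,\quad|u|\le2.
$$

The function $g$ has two nondegenerate local minima with different values. The discrete problem has $2^N$ strict local minimizers, and all of them satisfy the coercivity condition of [8]. The relaxed cost is affine and has exactly one strong local minimizer.

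Let $\kappa$ be the height of the barrier of $g$ above its higher local minimum. The discrete control with all entries at that minimum has depth $\kappa h$, and its cost stays a fixed distance from the optimal value. Hence the threshold $ch$ in Theorem 1 cannot be replaced by $o(h)$.

The lower bounds in higher degrees have a similar cause: in a nontrivial $k$-dimensional cycle, $k$ entries of the discrete control may have to cross their barriers at the same time.

**Lemma 2.** *Assume* (A) *with $U=[-1,1]^m$, and let $k\ge1$, $\Lambda\ge1$, and $\ell>0$. Suppose that*

$$
J_N(w)\ge h\sum_{i,l}(1-|w_{il}|),\qquad|J_N(w)-J_N(w')|\le\Lambda h\sum_{i,l}|w_{il}-w'_{il}| \tag{16}
$$

*on $U^N$, and that $H_k(\{J<\sigma\})\to H_k(\{J<\ell\})$ is nonzero for every $\sigma\in(0,\ell]$. If $(3\Lambda+1)kh\le\ell$, then $d_k\ge kh/2$.*

*Proof of Lemma 2.* Let $\psi(s)=\min\{1,\max\{-1,2s\}\}$, applied to each entry of $w$. Note that $|\psi(s)-s|\le1-|s|$ on $[-1,1]$.

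Suppose that $J_N(w)<kh/2$. By (16), fewer than $k$ entries of $w$ have modulus less than $1/2$. Hence the smallest closed face of the cube $U^N$ containing $\psi(w)$ has dimension at most $k-1$. On the segment from $w$ to $\psi(w)$, and on that face, (16) gives

$$
J_N<\tfrac12kh+\tfrac12\Lambda kh+2\Lambda kh\le3\Lambda kh.
$$

The inclusion $\{J_N<kh/2\}\subset\{J_N<3\Lambda kh\}$ is thus homotopic to a map that factors through a complex of dimension less than $k$. It therefore induces zero on $H_k$.

If $d_k<kh/2$, there is a $\delta$-interleaving with $\delta<kh/2$. The map in the module of $J$ from level $kh/2-\delta>0$ to level $3\Lambda kh+\delta\le\ell$ then factors through this zero map. This contradicts the hypothesis. ∎

*Proof of Theorem 3.* (i) For this system the Euler polygons are exact trajectories.

For $k=0$, take $\Phi_0=y(1)$. The sublevel sets of $J$ in $\mathcal R$ are convex. The $2^N$ vertices of $U^N$ have cost zero and lie in different components of $\{J_N<h\}$. No $\delta$-interleaving with $2\delta<h$ can therefore exist, and $d_0\ge h/2$.

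For $k\ge1$, put $\ell=1/(k+1)$ and define

$$
z_j(x)=\frac{x((j+1)\ell)-x(j\ell)}{\ell}\quad(0\le j\le k),\qquad\Phi_k=y(1)+\ell\Big(1-\max_j|z_j(x)|\Big).
$$

This functional has Lipschitz constant at most $3$, and (16) holds with $\Lambda=3$.

Let $\zeta$ belong to the sphere $\partial[-1,1]^{k+1}$. Let $u_\zeta$ equal $1$ on the initial fraction $(1+\zeta_j)/2$ of each interval $[j\ell,(j+1)\ell]$, and $-1$ on the rest of it. Then $u_\zeta$ depends continuously on $\zeta$, its cost is zero, and its trajectory satisfies $z=\zeta$.

On the other hand, $z$ maps $\{J<\ell\}$ into $\mathbb R^{k+1}\setminus\{0\}$. The family $u_\zeta$ therefore represents a nonzero class in $H_k(\{J<\ell\})$. Lemma 2 gives $d_k\ge kh/2\ge(k+1)h/4$ whenever $10k(k+1)\le N$.

(ii) Let $\omega(t)=\gamma e^{-1/t}\sin(1/t)$ and $\omega(0)=0$, where $\gamma>0$ is so small that $|\dot\omega|\le1$. Consider the problem

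$$
\text{minimize }\int_0^1\Big[2-|u|^2+\big(|x|^2-\omega(t)^2\big)^2\Big]dt,\qquad\dot x=u\in[-1,1]^2,\quad x(0)=0.
$$

After a smooth cutoff in the region $|x|\ge2$, which no trajectory reaches, (A) holds. Also (16) holds with $\Lambda$ independent of $N$.

Fix $k$ intervals $I_1,\dots,I_k$ between consecutive zeros of $\omega$, with an interior point $\tau_j$ in each. For $\zeta\in(S^1)^k$, put $x_\zeta(t)=|\omega(t)|\zeta_j$ on $I_j$ and $x_\zeta(t)=(|\omega(t)|,0)$ elsewhere. Let $\nu_\zeta(t)$ be the product probability measure on $\{-1,1\}^2$ with mean $\dot x_\zeta(t)$. This is a continuous family in $\mathcal R$, and $J(\nu_\zeta)=0$.

By compactness, the minimum $\ell$ of $J$ over the controls with $x(\tau_j)=0$ for some $j$ is positive. The directions $x(\tau_j)/|x(\tau_j)|$ define a map $\{J<\ell\}\to(S^1)^k$ which is a left inverse of $\zeta\mapsto\nu_\zeta$. The fundamental class of the torus is thus nonzero in $H_k(\{J<\ell\})$, and Lemma 2 applies for all large $N$. ∎

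In part (i) the state equation is integrated exactly. A higher order integration formula therefore cannot improve (4) as long as the controls are constant on the cells.

We next add a constraint $x\in\mathcal C$, where $\mathcal C$ is any closed subset of $C$. This covers a fixed final state and state constraints of any order.

**Proposition 1.** *Under* (A) *there is $c'=c'(n,L,M)$ with the following property. Let $w\in U^N$, and suppose that some relaxed trajectory in $\mathcal C$ is within $r$ of $x_N[w]$. Then $w$ can be joined to a control $w'$ by a path in $U^N$ along which*

$$
J_N<J_N(w)+c'(h+r),\qquad\operatorname{dist}(x_N[\,\cdot\,],\mathcal C)<c'(h+r),
$$

*and $x_N[w']$ is within $c'h$ of the trajectory of a strong local minimizer of the constrained relaxed problem.*

*Proof.* Let $\nu^0$ generate the given feasible trajectory. By (6), (8), and (13), the path $S(\cdot,w,\nu^0)$ lies in

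$$
O=\{\nu\in\mathcal R:\ J(\nu)<J_N(w)+\sigma,\ \operatorname{dist}(x[\nu],\mathcal C)<\sigma\},
$$

where $\sigma=c_4(h+r)$ and $c_4=c_4(n,L,M)$.

Let $K$ be the path component of $O$ containing $w$ and $\nu^0$. By (F2), the set $\{\nu\in K:x[\nu]\in\mathcal C,\ J(\nu)\le J(\nu^0)\}$ is compact, and a minimizer $\nu^*$ of $J$ on it is a strong local minimizer of the constrained problem. Apply (F1) to a path in $K$ from $w$ to $\nu^*$. ∎

No constraint qualification is used here. If the polygon $x_N[w]$ satisfies inequality constraints with a margin exceeding the error (8), one can take $\nu^0=w$ and $r=O(h)$.

The dependence on the degree disappears when the control enters in a convex way.

**Proposition 2.** *Consider the cost* (2)*, and suppose that* (A) *holds for the augmented system. If the original dynamics are affine in $u$ and $g$ is convex in $u$, then $\sup_kd_k=O(h)$.*

*Proof.* The homotopy $u^s=(1-s)u+sAu$ deforms $\mathcal U$ into $U^N$, fixes $U^N$, and preserves cell averages. Let $y$ be the original state corresponding to $u$. Freezing $(t,y(t))$ on each cell gives $D(u^s,y)=O(h)$ for the original dynamics, so the state moves by $O(h)$.

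The same freezing and Jensen's inequality give $J(u^s)\le J(u)+O(h)$, uniformly in $u$ and $s$. Hence (15) holds in every degree with $\varepsilon=O(h)$, and the rest of the proof of Theorem 2 applies. ∎

Theorem 1 does not contain the $L^\infty$ estimate of [8] for the control. It estimates costs, depths, and trajectories, and the distance in (3) involves the radius of the well. Also, although depth is defined entirely in terms of the finite-dimensional problem, we make no claim that it is inexpensive to compute.

The examples that attain the order $\sqrt h$ use costs depending on the state at many times, and the cost varies with $N$. For a fixed smooth problem with an integral cost, Theorem 2 gives $\sup_kd_k=O(\sqrt h)$, while Theorem 3(ii) shows that $O(h)$ can fail. The best exponent for that narrower class remains open.
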